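# Finite Spectral Depth Prevents Condensation and Recovers a Two-Layer Teacher without Overparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** From small initialization, gradient flow aligns each neuron of a two-layer network separately, so some features are chosen several times and others are missed. We analyze the continuous-time dynamics whose velocity is the normalized gradient after $K$ Newton–Schulz iterations (Muon). For ReLU-type networks of any width with nondegenerate nonnegative labels, the rescaled weights lie, on average over the early phase, within $O((2/3)^{K/2})$ of a semi-orthogonal matrix. We then take an absolute-value teacher with $k$ orthogonal neurons of arbitrary norms, Gaussian inputs of dimension $d>k$, and a student with exactly $k$ neurons. For almost every Gaussian seed, every sufficiently large finite depth, and every sufficiently small initialization scale, the student converges to the teacher at a rate independent of that scale. Recovery remains exact for large finite samples and, for the population loss, on an open set of teachers. When the teacher norms are equal, the limiting path is a straight segment. On that task gradient flow stalls, with probability at least $1-k!/k^k$, on a plateau whose length diverges as the scale vanishes.

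## 1 Introduction

Muon updates a weight matrix along an approximate polar factor of its gradient (Jordan et al., 2024; Bernstein and Newhouse, 2024). The approximation consists of a few steps of a classical polynomial iteration (Björck and Bowie, 1971), and recent convergence analyses keep the number of steps finite (Kim and Oh, 2026; Li and Tsuchiya, 2026). Spectral updates have been followed in detail for matrix factorization and phase retrieval (Ma et al., 2026; Rhee et al., 2026; Braun et al., 2026). For nonlinear networks, Roy and Chakraborty (2026) bound the training loss at large width, and Kumar (2026) studies alignment with a teacher subspace under polar updates.

Our starting point is the work of Long (2026) on quadratic networks with a two-scale initialization. That paper shows that the number of Newton–Schulz steps, called the spectral depth, controls the rank with which the weights leave the origin. Under a residual-inertia condition, large depths bypass the first saddle of gradient flow. It asks whether a similar description exists for activations such as ReLU.

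The question changes for these activations. A quadratic network depends only on $W^\top W$, whereas the individual neurons of a ReLU-type network matter. Near the origin, gradient flow moves them independently toward local maxima of the correlation with the labels, and they condense onto common directions (Maennel et al., 2018; Boursier and Flammarion, 2024). Covering $k$ orthogonal teacher neurons in this way is a coupon-collector problem (Şimşek et al., 2025).

Recovery guarantees therefore usually change the student or the algorithm. Li et al. (2020) reach small loss on orthogonal absolute-value teachers with polynomially many students and truncated gradients. Ren et al. (2025) use surplus neurons and activations with higher information exponent. Other results use a warm start (Zhong et al., 2017; Zhou et al., 2021), a redesigned objective (Ge et al., 2018), or, in tensor models, an imposed orthogonality constraint (Ben Arous et al., 2024). At the teacher's width, the ReLU loss can have spurious local minima (Safran and Shamir, 2018).

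It is natural to ask whether orthogonalizing the updates is enough to assign a different feature to each neuron. We prove that it is, for absolute-value networks with orthogonal or nearly orthonormal teachers, and we follow the trajectory from an isotropic Gaussian initialization to zero loss. We know of no published result in which a deterministic first-order method on the unmodified squared loss recovers such a teacher, of arbitrary width, from random weights and without surplus neurons.

The early dynamics has no invariant rank structure here, and the varying Frobenius normalization spoils the natural Lyapunov function. We use volume instead. Wherever the gradient is nearly rank deficient, the Newton–Schulz map has a large derivative and the flow expands volume. The rescaled flow is confined to a compact set, so almost every trajectory spends little time in that region. This argument applies to ReLU itself, to every width, and to general nonnegative labels. Deducing almost-everywhere behavior from a divergence is in the spirit of Rantzer (2001).

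At large depth, the early dynamics becomes an ascent on orthonormal frames. It is a continuous relative of the polar iterations of Journée et al. (2010) and Zhai et al. (2020). Jin (2026) used a rank-two test direction to prove that the $\ell^4$ norm has no spurious local maxima on the orthogonal group. We need a weighted, nonpolynomial, rectangular version of that theorem, and prove it with a test direction of the same kind. The rescaled equation and the division into entrance and continuation come from Long (2026).

Section 2 gives the model and the recovery theorems. Sections 3 and 4 treat the entrance and its continuation, Section 5 makes the comparison with gradient flow, and Section 6 states the limitations. All proofs are in the appendices.

**Notations.** The rows of $W,Q\in\mathbb R^{m\times d}$ are $w_j^\top,q_j^\top$. We put $\hat w=w/\|w\|$ and $\ell=\min\{m,d\}$. Unmarked matrix norms and inner products are Frobenius, and $\mathrm{St}$ is the manifold of $m\times d$ matrices whose $\ell$ singular values all equal one. A *second-order point* of a function on $\mathrm{St}$ is a critical point with negative semidefinite Hessian. A zero of a vector field is *Hurwitz* if all eigenvalues of its derivative have negative real part.

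## 2 Main Results

### 2.1 Two-layer learning

Fix $m\ge1$, $d\ge2$, and $\sigma(z)=|z|+\theta z$ with $0\le\theta\le1$. The case $\theta=0$ is the absolute value, and $\theta=1$ is twice the ReLU. For $x\sim\mathcal N(0,I_d)$ and a square-integrable label $y=y(x)$, set
$$
h_W(x)=\sum_{j=1}^m\sigma(w_j^\top x),\qquad f(W)=\frac\pi4\,\mathbb E\,(y-h_W(x))^2,\qquad G=-\nabla f .
$$
The readouts are fixed to one, and the factor $\pi/4$ only simplifies constants. Expanding the square gives
$$
f=f(0)-N+S,\qquad N(W)=\sum_jD(w_j),\qquad D(w)=\frac\pi2\,\mathbb E[y\,\sigma(w^\top x)],
$$
with $S(W)=\frac\pi4\mathbb E\,h_W^2$. For $\rho=\hat w^\top\hat w'$, the arc-cosine kernel formula (Cho and Saul, 2009) reads
$$
\frac\pi2\,\mathbb E[\sigma(w^\top x)\sigma(w'^\top x)]=\|w\|\|w'\|\psi(\rho)+\frac\pi2\theta^2w^\top w',\qquad \psi(\rho)=\sqrt{1-\rho^2}+\rho\arcsin\rho. \tag{1}
$$

### 2.2 Finite spectral depth and isotropic initialization

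Let $P_0(X)=X$ and $P_{K+1}=\frac32P_K-\frac12P_KP_K^\top P_K$. The map $P_K$ applies an odd polynomial $p_K$ to the singular values, with slope $a_K=(3/2)^K$ at zero. Fix $\eta>0$, and let the seed $U$ have independent standard normal entries. We study
$$
\dot W=\mathcal P_K(G(W)),\qquad \mathcal P_K(G)=P_K\!\left(\frac{G}{\|G\|+\eta}\right),\qquad W(0)=\varepsilon U. \tag{2}
$$
Depth zero is gradient flow after a change of time. For $G$ of full rank, $\mathcal P_\infty(G)$ denotes its polar factor.

The *empirical dynamics* replaces $\mathbb E$ by an average over $n$ independent inputs. Its field is bounded but discontinuous, so solutions are understood in Filippov's sense. The population trajectories in our recovery theorems keep nonzero rows, and are classical and unique.

### 2.3 Recovery at the teacher's width

In the next two theorems $\theta=0$, $2\le m=k<d$, and $y=h_{W^*}(x)$ for some $W^*\in\mathbb R^{k\times d}$. The teacher is *orthogonal* if $W^*=\operatorname{diag}(\lambda)V$, where every $\lambda_i>0$ and the rows $v_i^\top$ of $V$ are orthonormal. Put
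$$
\gamma=\frac\pi2-1,\qquad \Gamma=\gamma I_k+\mathbf 1\mathbf 1^\top .
$$

**Theorem 1 (Exact recovery).** *Fix an orthogonal teacher. For almost every $U$ there are a finite $K_0(U)$ and a signed permutation matrix $\Pi(U)$ with the following property. For each finite $K\ge K_0(U)$ there are $\varepsilon_0,c,C>0$ such that:*

*(i) For all $0<\varepsilon\le\varepsilon_0$,*
$$
\|W(t)-\Pi W^*\|\le Ce^{-ct}\qquad(t\ge0). \tag{3}
$$

*(ii) As $\varepsilon\downarrow0$, $W(t)\to\Pi\operatorname{diag}(u(t))V$ uniformly on $[0,\infty)$, where*
$$
\dot u_j=p_K\!\left(\frac{r_j}{\|r\|+\eta}\right),\qquad u(0)=0, \tag{4}
$$
*and $r=\Gamma(\lambda-u)$. If the $\lambda_i$ are equal, this path is the segment from $0$ to $\Pi W^*$.*

*(iii) For almost every sample sequence there is an $n_0$, independent of $\varepsilon$, such that (3) holds for every solution of the empirical dynamics with $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$.*

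The ratios of the teacher norms are unrestricted. Since $K_0(U)$ is almost surely finite, the probability of recovery from vanishing initialization tends to one as $K\to\infty$.

**Theorem 2 (An open set of teachers).** *For each $k\ge2$ there is $\delta_k>0$ such that Theorem 1(i) holds for every $d>k$ and every teacher with $\|W^*W^{*\top}-I_k\|_{\rm op}\le\delta_k$.*

For fixed $k$, a teacher with independent $\mathcal N(0,1/d)$ entries satisfies this condition with probability tending to one as $d\to\infty$.

The population statements also cover ReLU teachers and students when the student has a linear skip connection kept at its least-squares value. Indeed, $\max\{z,0\}=(|z|+z)/2$, and even functions are orthogonal to linear ones. Minimizing over the skip connection therefore leaves a constant multiple of the absolute-value loss.

## 3 Entrance Shapes at Finite Spectral Depth

This section allows every $\theta\in[0,1]$ and does not require a teacher.

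### 3.1 The shape equation

Put $\zeta=t+\varepsilon=\varepsilon e^\tau$ and $Q=W/\zeta$. Primes on trajectories denote derivatives in $\tau$. Since $\nabla N$ and $\nabla S$ are homogeneous of degrees zero and one, (2) becomes
$$
Q'=F_K(Q,\zeta):=\mathcal P_K\big(\nabla N(Q)-\zeta\nabla S(Q)\big)-Q,\qquad Q(0)=U. \tag{5}
$$
Write $F_K(Q)=F_K(Q,0)$. The *shape trajectory* $Q_K(\tau;U)$ solves $Q'=F_K(Q)$ from $U$.

**Assumption 3 (Positive curvature).** *On $\mathbb R^d\setminus\{0\}$, the function $D$ is positive and $C^2$, and $\nabla^2D(w)$ is positive definite on $w^\perp$.*

This holds whenever $y$ is continuous, nonnegative, of polynomial growth, and not identically zero on any hyperplane through the origin. For such labels, differentiation across the kink of $\sigma$ gives
$$
\nabla^2D(w)=\frac{\sqrt{\pi/2}}{\|w\|}\;\mathbb E\big[y(x)\,xx^\top\,\big|\,w^\top x=0\big]. \tag{6}
$$
In particular, it holds for every teacher $y=h_{W^*}$, of any width, with two linearly independent rows.

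Under Assumption 3, shape trajectories exist for all $\tau\ge0$ and keep nonzero rows (Lemma 11). By Gronwall's inequality, the solution of (5) converges to $Q_K$ on bounded $\tau$-intervals as $\varepsilon\downarrow0$.

### 3.2 Absence of condensation

**Theorem 4 (A bound at every depth).** *Under Assumption 3 there is $C=C(D,m,\eta)$ such that, for every finite $K$ and almost every $U$,*
$$
\limsup_{T\to\infty}\frac1T\int_0^T\operatorname{dist}\big(Q_K(\tau;U),\mathrm{St}\big)\,d\tau\le C\,(2/3)^{K/2}.
$$

At large depth, the neurons are thus nearly orthonormal most of the time when $m\le d$, and nearly a tight frame when $m\ge d$. A null set must be excluded, because equal rows remain equal.

Two estimates enter the proof. The volume argument bounds the time average of $\|DP_K\|_{\rm op}$ independently of $K$, although its maximum is $a_K$. An approximate Lyapunov function shows that $\nabla N(Q)$ has mean-square speed $O(a_K^{-2})$. Together they make the update nearly semi-orthogonal and nearly constant, so that $Q$ follows it.

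### 3.3 Selection at large depth

We call $D$ *definable* if it belongs to an o-minimal structure on the real field. By (1), every teacher network gives a globally subanalytic, hence definable, function $D$.

**Theorem 5 (The selected frame).** *Suppose that Assumption 3 holds, $D$ is definable, and $m\ne d$. For almost every $U$, the trajectories $Q_K(\cdot\,;U)$ converge locally uniformly on $[0,\infty)$, as $K\to\infty$, to a classical solution $Q_\infty$ of $Q'=F_\infty(Q)$. As $\tau\to\infty$, this solution converges to a second-order point of $N$ on $\mathrm{St}$.*

Gradient flow increases each term $D(q_j)$ separately. Large depth instead increases their sum under an orthogonality constraint that appears nowhere in the loss.

## 4 The Selected Frame and Its Continuation

We return to $\theta=0$, $m=k$, and an orthogonal teacher.

### 4.1 The correlation landscape

**Proposition 6 (No spurious frames).** *The second-order points of $N$ on $\mathrm{St}$ are exactly the matrices $\Pi V$, with $\Pi$ a signed permutation. The Hessian is negative definite at each of them.*

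By Theorem 5, each student is therefore assigned its own teacher neuron while the weights are still of order $\varepsilon$.

### 4.2 From the entrance to a fixed physical scale

Consider an assignment $\iota:\{1,\dots,k\}\to\{1,\dots,k\}$ and weights $w_j=u_jv_{\iota(j)}$ with $u_j>0$. Define
$$
e_i=\lambda_i-\sum_{j:\,\iota(j)=i}u_j,\qquad r_j=(\Gamma e)_{\iota(j)}. \tag{7}
$$
By (1) and Lemma 10, $f=\frac12e^\top\Gamma e$, and row $j$ of $G$ is $r_jv_{\iota(j)}^\top$. If $\iota$ is a bijection or $K=0$, the dynamics reduces to (4) with this $r$. The reduced equation is Lipschitz on all of $\mathbb R^k$. Let $\overline W(t)$ be the weights given by its solution from $u(0)=0$.

**Lemma 7 (Continuation).** *Fix finite $K$, and suppose that $\iota$ is a bijection or $K=0$. Assume that $u_j(t)>0$ for all $j$ and $t>0$. Assume also that $Q_K(\tau;U)$ converges to a Hurwitz zero of $F_K$ whose rows are positive multiples of $v_{\iota(j)}^\top$. Let $W_n$ be $\sqrt k$-Lipschitz curves with $W_n(0)=\varepsilon_nU$ and*
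$$
\|\dot W_n-\mathcal P_K(G(W_n))\|\le\xi_n(1+\|W_n\|)
$$
*at almost every time when the rows are nonzero. If $\varepsilon_n,\xi_n\to0$, then $W_n\to\overline W$ locally uniformly on $[0,\infty)$.*

The error $\xi_n$ does not have to be small relative to $\varepsilon_n$, because transverse errors are contracted throughout the long logarithmic interval. This is why the sample size in Theorem 1(iii) is independent of the initialization scale.

## 5 Comparison with Gradient Flow

The same lemma determines the small-initialization limit at depth zero.

**Proposition 8 (The gradient-flow plateau).** *In the setting of Theorem 1, let $\lambda=\mathbf 1$ and $K=0$. Let $\iota(j)$ maximize $|(Uv_i)_j|$ over $i$, and let $Z$ count the indices outside the range of $\iota$. For almost every $U$, $W\to\overline W$ locally uniformly as $\varepsilon\downarrow0$, and*
$$
f(\overline W(t))\ge\gamma Z/2\qquad(t\ge0).
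$$
*Moreover, $\Pr(Z=0)=k!/k^k$ and $\mathbb EZ=k(1-1/k)^k$.*

The best constant predictor has loss $\gamma k/2$. For large $k$, the plateau therefore retains on average at least about $37\%$ of that loss. The time needed to reach any level below $\gamma Z/2$ diverges as $\varepsilon\downarrow0$. From the same seed, every sufficiently large depth travels along a straight segment and satisfies (3) uniformly in $\varepsilon$.

## 6 Conclusion

In ReLU-type networks, spectral depth makes the neurons select their directions jointly. For orthogonal absolute-value teachers, this selection finds every neuron and determines the whole limiting trajectory.

The depth $K_0(U)$, the scale $\varepsilon_0$, and the sample size $n_0$ are not quantified. We do not know whether one finite depth works for almost every seed. Our statements concern continuous time without momentum and do not bound the iterations of a discretization. Proposition 8 allows gradient flow to leave its plateau eventually at fixed $\varepsilon$. The case $d=k$ is covered only after appending an independent Gaussian input coordinate. Finally, Theorems 4 and 5 include plain ReLU networks, but the proof of Proposition 6 uses evenness of the kernel. We make no recovery claim for ReLU without the skip connection.

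## Appendix A. Foundations

### A.1 The update map and the kernel

**Lemma 9 (Update map).** *Fix finite $K$.*

*(a) On $[0,1]$, $p_K$ is increasing and concave, $z\le p_K(z)\le1$, and $1-p_K\le p_K'/a_K$.*

*(b) Let $\|X\|<1$, with singular values $z_1\ge\dots\ge z_\ell$. The operator $DP_K(X)$ is self-adjoint with spectrum in $[0,a_K]$. Its largest eigenvalue $\beta$ is at least $p_K'(z_\ell)$, and at least $p_K(z_\ell)/z_\ell$ if $m\ne d$. This eigenvalue has a unit eigenvector each of whose rows $b^\top$ satisfies $\|Xb\|\le2\|b\|/\beta$. Also $\|DP_K(X)[X]\|\le\sqrt\ell$.*

*(c) The map $\mathcal P_K$ is globally Lipschitz and bounded by $\sqrt\ell$. If $G$ has rows $g_j^\top$, then*
$$
\langle g_j,\mathcal P_K(G)_j\rangle\ge\|g_j\|^2/(\|G\|+\eta). \tag{8}
$$
*As $K\to\infty$, $\mathcal P_K\to\mathcal P_\infty$ in $C^1$ on compact sets of full-rank matrices.*

*Proof (of Lemma 9).* (a) The map $z\mapsto(3z-z^3)/2$ is an increasing concave self-map of $[0,1]$ lying above the identity. Composition preserves these properties. The last inequality holds at $K=0$, and by induction
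$$
1-p_{K+1}=\tfrac12(1-p_K)^2(2+p_K)\le(1-p_K^2)(1-p_K)\le\frac{(1-p_K^2)p_K'}{a_K}=\frac{p_{K+1}'}{a_{K+1}} .
$$

(b) Let $E_{ij}$ be the matrix units in full singular bases of $X$, and write $p=p_K$. Varying the singular values, and differentiating $P_K(O_1XO_2)=O_1P_K(X)O_2$ along rotations, gives an orthonormal eigenbasis:

| Eigenvector | Eigenvalue |
|---|---|
| $E_{ii}$, $\;i\le\ell$ | $p'(z_i)$ |
| $(E_{ij}\pm E_{ji})/\sqrt2$, $\;i<j\le\ell$ | $(p(z_i)\mp p(z_j))/(z_i\mp z_j)$ |
| $E_{ij}$ or $E_{ji}$, $\;i\le\ell<j$ | $p(z_i)/z_i$ |

Repeated or zero singular values are handled by continuity. By (a), each listed eigenvalue is nonnegative and at most $\min\{a_K,2/z_i\}$. Every row $b^\top$ of the corresponding eigenvector satisfies $\|Xb\|\le z_i\|b\|$. Finally, $z_ip'(z_i)\le p(z_i)\le1$.

(c) The normalization is Lipschitz, so the first claims follow from (a) and (b). Inequality (8) is a diagonal entry of $XP_K(X)^\top\succeq XX^\top$. Part (a) gives $1-p_K(z)\le1/(a_Kz)$. Concavity on $[z/2,z]$ then gives $p_K'(z)\le4/(a_Kz^2)$. The table with $p\equiv1$ is the derivative of the polar factor, which is invariant under positive scaling. This proves the $C^1$ convergence. ∎

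**Lemma 10 (Kernel regularity).** *The function $\kappa(w,w')=\|w\|\|w'\|\psi(\rho)$ is $C^2$ on pairs of nonzero vectors, and*
$$
\nabla_w\kappa=\|w'\|\big(\sqrt{1-\rho^2}\,\hat w+\arcsin(\rho)\,\hat w'\big).
$$

*Proof (of Lemma 10).* The formula follows from $\psi'=\arcsin$. The kernel is analytic where $|\rho|<1$. Near $\rho=\pm1$, put $z=\sqrt{1-\rho^2}=\|\hat w\wedge\hat w'\|$. Then
$$
\psi(\rho)-\tfrac\pi2|\rho|=z-\sqrt{1-z^2}\arcsin z,
$$
which is $z^3$ times an analytic function of $z^2$. The cube of a Euclidean norm is $C^2$. ∎

### A.2 Cited tools

**(T1)** Let $\Phi>0$ be differentiable and definable on a bounded open set. There are $\delta>0$ and a positive increasing $C^1$ function $\Psi$ such that $\Psi'(\Phi)\|\nabla\Phi\|\ge1$ wherever $\Phi<\delta$ (Kurdyka, 1998, Theorem 1).

**(T2)** For a $C^1$ vector field on an open set, only a null set of initial values converges to zeros at which the derivative has a positive eigenvalue. This follows from the center-stable manifold theorem for the time-one map (Shub, 1987, Theorem III.7) and a countable cover of those zeros, as in Lee et al. (2019).

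**(T3)** A class of measurable functions with finite $L^1$ bracketing numbers at every accuracy satisfies the uniform strong law of large numbers (van der Vaart and Wellner, 1996, Theorem 2.4.1).

## Appendix B. Entrance Shapes

Assumption 3 holds throughout this appendix. Write
$$
Y=\nabla N(Q),\quad g_j=\nabla D(q_j),\quad s=\|Y\|+\eta,\quad X=Y/s,\quad H=\nabla^2N(Q),\quad \beta_K=\|DP_K(X)\|_{\rm op}.
$$
Let $c_0>0$ be the minimum of $D$ and $c_1$ the maximum of $\|\nabla D\|$ on the unit sphere. Homogeneity gives
$$
g_j^\top\hat q_j\ge c_0,\qquad \|g_j\|\le c_1,\qquad \eta\le s\le\bar s:=\sqrt m\,c_1+\eta,\qquad HQ=0 .
$$

### B.1 Confinement and volume

**Lemma 11 (Confinement).** *Put $\Omega_R=\{Q:\|Q\|\le R,\ \min_jD(q_j)\ge1/R\}$ and $R_0=2\max\{\sqrt\ell,\bar s/c_0^2\}$. For every finite $K$ and $R\ge R_0$, the compact set $\Omega_R$ is forward invariant under $F_K$. Every solution starting with nonzero rows enters $\Omega_{R_0}$.*

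*Proof (of Lemma 11).* Lemma 9(c) gives $\|Q\|'\le\sqrt\ell-\|Q\|$ and $D(q_j)'\ge c_0^2/\bar s-D(q_j)$. ∎

Below, $c$ and $C$ may depend on $D,m,\eta,R$, but never on $K$, $T$, or $U\in\Omega_R$. For a matrix $\Delta$, let $\Delta^\perp$ be obtained by projecting row $j$ onto $q_j^\perp$ for each $j$. On $\Omega_R$, compactness gives
$$
\langle\Delta,H\Delta\rangle\ge c\|\Delta^\perp\|^2,\qquad \|H\Delta\|\le C\|\Delta^\perp\|. \tag{9}
$$

**Lemma 12 (Volume bound).** *For $R\ge R_0$, finite $K$, and $T\ge0$,*
$$
\int_{\Omega_R}\exp\Big(c\int_0^T\beta_K(Q_K(\tau;U))\,d\tau-CT\Big)\,dU\le\operatorname{vol}\Omega_R. \tag{10}
$$

*Proof (of Lemma 12).* Differentiating $F_K$, including its normalization, gives
$$
\operatorname{div}F_K=\frac1s\operatorname{tr}\big(DP_K(X)H\big)-\frac{\langle HY,DP_K(X)[X]\rangle}{s\|Y\|}-md .
$$
The middle term is bounded by Lemma 9(b). Let $E$ be the eigenvector supplied by that lemma. Both operators in the trace are positive semidefinite, so the trace is at least $\beta_K\langle E,HE\rangle$.

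Suppose $\beta_K\ge4\bar s/c_0$, and write row $j$ of $E$ as $b=\alpha\hat q_j+b^\perp$. Then $|g_j^\top b|\le s\|Xb\|\le c_0\|b\|/2$, and hence
$$
c_0|\alpha|\le\tfrac12c_0\|b\|+c_1\|b^\perp\|,\qquad \|b\|\le2(1+c_1/c_0)\|b^\perp\| .
$$
By (9), $\langle E,HE\rangle\ge c$. If instead $\beta_K<4\bar s/c_0$, the trace is still nonnegative. In both cases $\operatorname{div}F_K\ge c\beta_K-C$.

The time-$T$ map is injective and sends $\Omega_R$ into itself. Its Jacobian determinant is $\exp\int_0^T\operatorname{div}F_K\,d\tau$. Change of variables proves (10). ∎

### B.2 The bound at finite depth

*Proof (of Theorem 4).* Take $R=R_0$. Multiply (10) by $e^{-T}$ and sum over integer $T$. The resulting series is finite for almost every $U\in\Omega_{R_0}$, so
$$
\limsup_{T\to\infty}\frac1T\int_0^T\beta_K\,d\tau\le C. \tag{11}
$$
Every solution lies in $\Omega_{R_0}$ from some integer time on. The integer-time maps are local diffeomorphisms, so they pull null sets back to null sets. It therefore suffices to treat solutions in $\Omega_{R_0}$ that satisfy (11).

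Define $\mathcal K(X)=\sum_i\int_0^{z_i}p_K$, the Newton–Schulz potential used by Li and Tsuchiya (2026). Its gradient is $P_K$. Lemma 9(a) gives
$$
0\le\langle P_K(X),X\rangle-\mathcal K(X)\le\ell\int_0^1(1-p_K)\le\ell/a_K .
$$
Put $\mathcal E_K=s\mathcal K(Y/s)$, so that $0\le\mathcal E_K\le C$. We have $Y'=HQ'$, $|s'|\le\|Y'\|$, $P_K(X)=Q'+Q$, and $HQ=0$. Hence
$$
\begin{aligned}
\mathcal E_K'&=\langle Q',HQ'\rangle-s'\big(\langle P_K(X),X\rangle-\mathcal K(X)\big)\\
&\ge c\|Y'\|^2-\frac{\ell}{a_K}\|Y'\|\ \ge\ \frac c2\|Y'\|^2-\frac{C}{a_K^2}.
\end{aligned}
$$
It follows that $\int_0^T\|Y'\|^2d\tau\le C+CT/a_K^2$.

Next, $Q''=DP_K(X)[X']-Q'$ and $\|X'\|\le C\|Y'\|$. Thus $\|Q'\|'\le C\beta_K\|Y'\|-\|Q'\|$ almost everywhere. Integration, Cauchy–Schwarz, and $\beta_K\le a_K$ give
$$
\int_0^T\|Q'\|\,d\tau\le C+C\Big(a_K\int_0^T\beta_K\,d\tau\Big)^{1/2}\Big(\int_0^T\|Y'\|^2d\tau\Big)^{1/2}.
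$$
The upper time average of $\|Q'\|$ is therefore at most $Ca_K^{-1/2}$. Finally, Lemma 9 gives
$$
\operatorname{dist}(Q,\mathrm{St})\le\|Q'\|+\sqrt\ell\,\big(1-p_K(z_\ell)\big)\le\|Q'\|+\sqrt\ell\,\beta_K/a_K .
$$
Averaging and using (11) completes the proof. ∎

### B.3 The limit of large depth

**Lemma 13 (Linearization).** *Let $Q$ be a zero of $F_\infty$ with nonzero rows and $Y$ of full rank. Then $Q$ is a critical point of $N$ on $\mathrm{St}$. If the Hessian there has a positive eigenvalue, so does $DF_\infty(Q)$. If the Hessian is negative definite, the zero is Hurwitz.*

*Proof (of Lemma 13).* Let $m\le d$. For $m>d$, the matrix $\Lambda$ below multiplies on the right and the argument is the same. We have $Y=\Lambda Q$ with $\Lambda\succ0$. This matrix is orthogonal to the tangent space $\mathcal T=\{\Delta:\Delta Q^\top+Q\Delta^\top=0\}$, so $Q$ is critical. Differentiating $QQ^\top=I$ twice along a curve shows that the Hessian is
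$$
\langle\Delta,H\Delta\rangle-\langle\Delta,\Lambda\Delta\rangle,\qquad \Delta\in\mathcal T .
$$
By the table in Lemma 9, $\mathcal B=D\mathcal P_\infty(Y)$ is positive semidefinite with range $\mathcal T$. Differentiating $\mathcal P_\infty(\Lambda\tilde Q)=\tilde Q$ along $\mathrm{St}$ gives $\mathcal B[\Lambda\Delta]=\Delta$ on $\mathcal T$.

Consequently $DF_\infty=\mathcal BH-I$ preserves $\mathcal T$ and acts as $-I$ on the quotient. On $\mathcal T$ it is the product of the positive definite operator $\mathcal B$ and the Hessian. Such a product has real eigenvalues with the same signs as those of the Hessian. ∎

*Proof (of Theorem 5).* **Global existence.** The map $w\mapsto D(w)\nabla D(w)$ has derivative $\nabla D\nabla D^\top+D\nabla^2D\succ0$, so it is a local diffeomorphism. Applying it to each row shows that $\Sigma=\{Q:\operatorname{rank}Y<\ell\}$ is null.

Fix $R\ge R_0$. For $U\in\Omega_R\setminus\Sigma$, let $Q_\infty$ be the maximal solution of $Q'=F_\infty(Q)$ outside $\Sigma$, defined on $[0,T^*)$. By Lemma 9(c), $Q_K\to Q_\infty$ locally uniformly on this interval. In particular $Q_\infty$ stays in $\Omega_R$.

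Since $m\ne d$, we have $\beta_K\ge p_K(z_\ell)/z_\ell$. Two applications of Fatou's lemma to (10) give
$$
\int_{\Omega_R}\exp\Big(c\int_0^{\min\{T,T^*\}}\frac{d\tau}{z_\ell(\tau)}-CT\Big)\,dU\le\operatorname{vol}\Omega_R ,
$$
where $z_\ell(\tau)$ is evaluated along $Q_\infty$. This function of $\tau$ is Lipschitz. If $T^*<\infty$, it tends to zero at $T^*$, and the inner integral is infinite for $T\ge T^*$. Hence $T^*=\infty$ almost everywhere. Summing over $T$ as in the proof of (11) also gives
$$
\limsup_{T\to\infty}\frac1T\int_0^T\frac{d\tau}{z_\ell(\tau)}<\infty\qquad\text{for almost every }U. \tag{12}
$$

**Convergence.** Let $O=\mathcal P_\infty(Y)$, and let $\mathcal E(Q)$ be the nuclear norm of $Y$. Outside $\Sigma$, this function is definable and $C^1$, with $\nabla\mathcal E=HO$. By $HQ=0$ and (9),
$$
\mathcal E'=\langle O,HO\rangle\ge c\|O^\perp\|^2\ge c'\|\nabla\mathcal E\|\,\|O^\perp\| .
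$$
Thus $\mathcal E$ increases to a finite limit $\mathcal E_*$. If the limit is attained, $O^\perp$ vanishes afterwards. Otherwise apply (T1) to $\mathcal E_*-\mathcal E$, on the part of $\operatorname{int}\Omega_{2R}\setminus\Sigma$ where it is positive. For large $\tau$,
$$
-\frac{d}{d\tau}\Psi(\mathcal E_*-\mathcal E)\ge c'\|O^\perp\| .
$$
In both cases $\|O^\perp\|$ is integrable.

Since $\|\hat q_j'\|\le\|O^\perp\|/\|q_j\|$, every row direction converges. The matrix $Y$ depends only on these directions, so it converges too. Its limit has full rank by (12). Therefore $O$ converges, and $Q'=O-Q$ forces $Q_\infty$ to converge to the same matrix. This limit is a zero of $F_\infty$ outside $\Sigma$. By (T2) and Lemma 13, it is a second-order point for almost every $U$. A countable union over $R$ finishes the proof. ∎

## Appendix C. The Correlation Landscape

*Proof (of Proposition 6).* Choose coordinates with $V=[I_k,0]$, and write $Q=[A,B]$. On $\mathrm{St}$,
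$$
N(Q)=\sum_{a,b=1}^k\lambda_b\,\psi(A_{ab}).
$$
Write $\psi(\rho)=1+\rho^2/2+g(\rho)$. Since $g'(\rho)=\arcsin\rho-\rho$, the function $g$ is a series in $\rho^4,\rho^6,\dots$ with positive coefficients. Consequently $\psi$ is strongly convex on $[-1,1]$, and
$$
g(\rho)\le g(1)\rho^4\quad(|\rho|\le1),\qquad g''(\rho)\ge3g'(\rho)/\rho\ge0\quad(|\rho|<1), \tag{13}
$$
where the quotient is zero at $\rho=0$. Let $Q$ be a critical point.

**Step 1: $B\ne0$.** Since $AA^\top+BB^\top=I$, the matrix $A$ has a singular value $z_0<1$. Let $\mathsf u,\mathsf v$ be its unit left and right singular vectors, and put $\mathsf n=B^\top\mathsf u/\sqrt{1-z_0^2}$. Then $\mathsf n$ is a unit vector, and both $A\mathsf v$ and $B\mathsf n$ are multiples of $\mathsf u$. Hence
$$
Q(z)=(I-\mathsf u\mathsf u^\top)Q+\mathsf u\,\big[\,z\,\mathsf v^\top,\ \sqrt{1-z^2}\,\mathsf n^\top\big],\qquad |z|<1,
$$
is a smooth curve in $\mathrm{St}$ with $Q(z_0)=Q$. Its first block $A+(z-z_0)\mathsf u\mathsf v^\top$ is affine in $z$. Thus $N(Q(z))$ is strongly convex, and $Q$ is not a second-order point.

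**Step 2: $B=0$ and $A$ is not a signed permutation.** The matrix $A$ is orthogonal. Delete every row and column containing an entry $\pm1$, and keep the name $A$ for the remaining block. It is a nonempty orthogonal matrix with entries in $(-1,1)$. Along orthogonal variations of this block, $N$ equals a constant plus $\sum_{a,b}\lambda_bg(A_{ab})$.

Put $\mu_{ab}=\lambda_bg'(A_{ab})/A_{ab}$ and $M_{ab}=\mu_{ab}A_{ab}$. Criticality implies that $A^\top M$ is symmetric. Choose $(i,j)$ with $\mu:=\mu_{ij}$ maximal. Then $\mu>0$ and $\chi:=A_{ij}^2\in(0,1)$. Define
$$
\varrho=\sum_{b\ne j}\mu_{ib}A_{ib}^2+\sum_{a\ne i}\mu_{aj}A_{aj}^2,\qquad\text{so that}\qquad 0\le\varrho\le2\mu(1-\chi).
$$
With $\mathbf e_i$ the standard basis vectors, let $\alpha=A^\top\mathbf e_i$ and $\Xi=\alpha\mathbf e_j^\top-\mathbf e_j\alpha^\top$. The curve $A\exp(t\Xi)$ has initial velocity $\Delta_{ab}=\delta_{ai}\delta_{bj}-A_{aj}A_{ib}$. The second derivative of $N$ along it is
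$$
\sum_{a,b}\lambda_bg''(A_{ab})\Delta_{ab}^2+\langle A^\top M,\Xi^2\rangle .
$$
Keeping only row $i$ and column $j$ and using (13), the sum is at least $3\mu(1-\chi)^2+3\chi\varrho$. For the other term,
$$
\Xi^2=A_{ij}(\alpha\mathbf e_j^\top+\mathbf e_j\alpha^\top)-\alpha\alpha^\top-\mathbf e_j\mathbf e_j^\top .
$$
Symmetry of $A^\top M$ and the identity $A\alpha=\mathbf e_i$ give
$$
\langle A^\top M,\Xi^2\rangle=2A_{ij}M_{ij}-\sum_bM_{ib}A_{ib}-\sum_aM_{aj}A_{aj}=-\varrho .
$$
The second derivative is therefore at least $3\mu(1-\chi)^2+(3\chi-1)\varrho$. This expression is affine in $\varrho$. It is positive at $\varrho=0$ and equals $\mu(1-\chi)(1+3\chi)>0$ at $\varrho=2\mu(1-\chi)$. Again $Q$ is not a second-order point.

**Step 3: signed permutations.** By symmetry it suffices to consider $Q\in\mathrm{St}$ near $V$. Each column of $A$ has norm at most one, and its diagonal entry is positive and largest in absolute value. Thus $\sum_aA_{ab}^4\le A_{bb}^2\le A_{bb}$. By (13),
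$$
N(V)-N(Q)\ge g(1)\sum_b\lambda_b(1-A_{bb})=\frac{g(1)}2\sum_b\lambda_b\|q_b-v_b\|^2 .
$$
Hence $V$ is a local maximum with negative definite Hessian. ∎

## Appendix D. Continuation, Recovery, and Comparison

If all eigenvalues of $J$ have negative real part, there is an inner product with $\langle\Delta,J\Delta\rangle\le-c|\Delta|^2$. We call it *adapted* to $J$. The inequality persists, with a smaller constant, for all nearby operators. The population and empirical dynamics commute with signed permutations of the rows.

### D.1 The continuation lemma

*Proof (of Lemma 7).* Let $Q_*$ be the limiting zero, $J=DF_K(Q_*)$, and $\mathcal D=\{Q:q_j\in\mathbb Rv_{\iota(j)}\text{ for all }j\}$. Near $(Q_*,0)$, the field $F_K(Q,\zeta)$ is $C^1$ by Lemma 10. It takes values in $\mathcal D$ when $Q\in\mathcal D$ and $\zeta\ge0$. Hence $J$ preserves $\mathcal D$.

Use an inner product adapted to $J$, and let $\mathsf P$ be the orthogonal projection onto the complement of $\mathcal D$. On that complement, $\mathsf PJ$ represents the quotient operator, whose eigenvalues have negative real part. Let $|\cdot|_\perp$ be adapted to it.

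Choose a small ball $\mathcal O$ around $Q_*$ and then a small $\zeta_0>0$. For $0\le\zeta\le\zeta_0$, the field $F_K(\cdot,\zeta)$ points strictly inward on $\partial\mathcal O$, and its derivative on $\mathcal O$ is as close to $J$ as we wish.

The rescaled curves $Q_n=W_n/(t+\varepsilon_n)$ satisfy (5) with error $O(\xi_n)$ while $\zeta\le\zeta_0$. By Gronwall's inequality, for large $n$ they lie in $\mathcal O$ at one fixed time $\tau_0$. They then stay there until $\zeta=\zeta_0$.

Put $\Delta_n=\mathsf PQ_n$. Since $Q_n-\Delta_n\in\mathcal D\cap\mathcal O$,
$$
\Delta_n'=\mathsf P\big[F_K(Q_n,\zeta)-F_K(Q_n-\Delta_n,\zeta)\big]+O(\xi_n),\qquad |\Delta_n|_\perp'\le-c|\Delta_n|_\perp+C\xi_n .
$$
At each fixed $t\in(0,\zeta_0)$, the time $\tau=\log(1+t/\varepsilon_n)$ tends to infinity. Hence $\Delta_n\to0$ there.

By the Arzelà–Ascoli theorem, every subsequence of $W_n$ has a locally uniformly convergent subsequence. Its limit satisfies $W(0)=0$. On $(0,\zeta_0)$, it has $W(t)/t\in\mathcal D\cap\overline{\mathcal O}$ and solves the differential equation in (2). Uniqueness for the reduced equation gives $W=\overline W$ on that interval. The rows of $\overline W$ are nonzero at all later times, so the field is Lipschitz near each later compact segment. Gronwall's inequality extends the convergence to every bounded interval. ∎

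### D.2 Orthogonal teachers

*Proof (of Theorem 1).* **Entrance.** By Theorem 5 and Proposition 6, $Q_\infty(\tau)\to\Pi V$ for almost every $U$. By symmetry assume $\Pi=I$.

For $u>0$, we have $\nabla N(\operatorname{diag}(u)V)=\operatorname{diag}(\Gamma\lambda)V$. Therefore $Q_{*,K}=\mathcal P_K(\operatorname{diag}(\Gamma\lambda)V)$ is a zero of $F_K$. Its rows are positive multiples of $v_j^\top$, and $Q_{*,K}\to V$.

Lemma 13 and Proposition 6 show that $V$ is a Hurwitz zero of $F_\infty$. Take an adapted inner product. By Lemma 9(c), on a fixed ball around $V$ we have $\langle\Delta,DF_K\Delta\rangle\le-c|\Delta|^2$ for all large $K$. For large $K$, the zero $Q_{*,K}$ is thus Hurwitz and attracts the concentric open ball of half the radius. The trajectory $Q_\infty$ lies in that smaller ball at some finite time. So does $Q_K$ for all $K\ge K_0(U)$, and then $Q_K(\tau)\to Q_{*,K}$. Fix such a $K$.

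**The reduced path.** Let $e=\lambda-u$, so that $r_j=\gamma e_j+\mathbf 1^\top e$. Along (4), $\frac12e^\top\Gamma e$ has derivative at most $-\|r\|^2/(\|r\|+\eta)$. Hence $u(t)\to\lambda$.

Since $r_i-r_j=\gamma(e_i-e_j)$ and $p_K$ increases on $[-1,1]$,
$$
\frac d{dt}(e_i-e_j)=-c_{ij}(t)(e_i-e_j)
$$
with $c_{ij}$ bounded and nonnegative. Choose $j$ with $\lambda_j$ minimal. Then $0\le e_i-e_j\le\lambda_i-\lambda_j$ for all $i$ and $t$. Equivalently, $e_i\ge e_j$ and $u_i\ge u_j$. Whenever $u_j=0$, we get $e_i\ge\lambda_j>0$ for all $i$, and hence $\dot u_j>0$. Thus all coordinates of $u(t)$ are positive for $t>0$, and Lemma 7 applies.

**Capture.** The loss is $C^2$ near $W^*$. By dominated convergence, its Hessian at $W^*$ is the form
$$
\Delta\longmapsto\frac\pi2\,\mathbb E\Big(\sum_j\operatorname{sign}(w_j^{*\top}x)\,\Delta_j^\top x\Big)^2 .
$$
The teacher rows are independent, so every sign pattern occurs on an open set. The form is therefore positive definite.

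Consider $\sqrt k$-Lipschitz curves satisfying
$$
\|\dot W-\mathcal P_K(G(W))\|\le\xi\|W-W^*\| \tag{14}
$$
at almost every time when the rows are nonzero. Near $W^*$, the quantities $f$, $\|G\|^2$, and $\|W-W^*\|^2$ are comparable. For small $\xi$, inequality (8) gives
$$
\dot f\le-\frac{\|G\|^2}{\|G\|+\eta}+\xi\|G\|\|W-W^*\|\le-cf. \tag{15}
$$
A small sublevel neighborhood of $W^*$ is therefore invariant, and convergence inside it is exponential.

Choose $T$ with $\overline W(T)$ in the interior of that neighborhood. By Lemma 7, there are $\varepsilon_0,\xi_0>0$ such that every curve from $\varepsilon U$ satisfying (14), with $\varepsilon\le\varepsilon_0$ and $\xi\le\xi_0$, lies in the neighborhood at time $T$. All these curves satisfy (3) with common constants.

The case $\xi=0$ proves (i). Lemma 7 and the uniform tail bound (3) prove the convergence in (ii). When the $\lambda_i$ are equal, the $u_i$ coincide and increase to that common value.

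**Finite samples.** Let $\widehat G_n$ be the negative empirical gradient. Up to the factor $\pi/2$, each entry of $\widehat G_n(W)/\|W-W^*\|$ is the sample mean of
$$
\phi(x)\operatorname{sign}(\hat w_j^\top x)\,x_b,\qquad \phi=\frac{h_{W^*}-h_W}{\|W-W^*\|},
$$
where $x_b$ is a coordinate of $x$. The functions $\phi$ are positively homogeneous and $\sqrt k$-Lipschitz. Their restrictions to the sphere therefore have finite $\alpha$-nets in the uniform norm.

If $(\phi,\hat w)$ is within $\alpha$ of a net point $(\phi_0,\hat w_0)$, the corresponding functions differ by at most
$$
\|x\|^2\big(\alpha+2\sqrt k\;\mathbb 1\{|\hat w_0^\top x|\le\alpha\|x\|\}\big).
$$
The expectation of this bound does not depend on $\hat w_0$ and tends to zero with $\alpha$. By (T3), almost surely
$$
\sup_W\frac{\|\widehat G_n(W)-G(W)\|}{\|W-W^*\|}\longrightarrow0,
$$
where the supremum is over $W\ne W^*$ with nonzero rows.

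Since $\mathcal P_K$ is Lipschitz, the empirical field satisfies the bound in (14) with $\xi\le\xi_0$ for all large $n$. Filippov velocities are formed by local limits and convex combinations. These preserve the bound, because $G$ is continuous at matrices with nonzero rows. This proves (iii). ∎

### D.3 Nearly orthonormal teachers

*Proof (of Theorem 2).* Let $\delta=\|W^*W^{*\top}-I\|_{\rm op}<1$ and $V=\mathcal P_\infty(W^*)$. Then $\|W^*-V\|_{\rm op}\le\delta$. Choose coordinates with $V=[I_k,0]$.

**Reduction of the dimension.** Suppose $d>2k$, and write $U=[A,B]$. By Lemma 10, the rows stay in the span of the teacher and seed rows. The trajectory is an isometric copy of the one in dimension $2k$ with seed $[A,(BB^\top)^{1/2}O]$, for any orthogonal $O$. If $O$ is independent and Haar distributed, this seed has a density, because $BB^\top$ has a Wishart density. It therefore suffices to treat the finitely many dimensions $k<d\le2k$. Fix one.

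**A reference path.** A superscript $0$ refers to the teacher $V$. By Lemma 10, $f\to f^0$ and $N\to N^0$ locally in $C^2$, away from zero rows, as $\delta\to0$. Hence $f$ is uniformly strongly convex near $V$ for small $\delta$. By (15) with $\xi=0$, there is a fixed open neighborhood $\mathcal N$ of $V$ from which all solutions converge exponentially to $W^*$, for every $K$ and all small $\delta$.

Choose $\zeta_1<1$ with $\zeta_1V\in\mathcal N$. We have
$$
\nabla N^0(V)-\zeta\nabla S(V)=(1-\zeta)(k+\gamma)V .
$$
Thus $F^0_\infty$ is $C^1$ on a compact neighborhood of $\{V\}\times[0,\zeta_1]$, and $F^0_\infty(V,\zeta)=0$. This zero is Hurwitz at $\zeta=0$. In an adapted inner product, there is consequently $\zeta_0\in(0,\zeta_1)$ such that $F^0_\infty(\cdot,\zeta)$ points strictly inward on every sufficiently small sphere around $V$, for all $\zeta\le\zeta_0$.

Choose a small ball $\mathcal O$ around $V$, and then a small $\xi>0$. Any field within $\xi$ of $F_\infty^0$ keeps solutions in $\mathcal O$ until $\zeta=\zeta_0$. Gronwall's inequality over the remaining time $\log(\zeta_1/\zeta_0)$ then gives $W=\zeta_1Q\in\mathcal N$ at $\zeta=\zeta_1$.

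**The actual path.** For small $\delta$ and large $K$, Lemma 9(c) puts $F_K$ within $\xi$ of $F^0_\infty$ on the compact neighborhood. Limits of second-order points of $N$ as $\delta\to0$ are second-order points of $N^0$. By compactness of $\mathrm{St}$ and Proposition 6, for small $\delta$ every second-order point of $N$ lies in the interior of some $\Pi\mathcal O$.

These restrictions on $\delta$ do not involve the seed, and they define $\delta_k$. For almost every $U$, Theorem 5 places $Q_\infty$ in the interior of some $\Pi\mathcal O$ at a finite time. The same holds for $Q_K$ at all large depths, and for the solution of (5) when $\varepsilon$ is small. Hence $W(\zeta_1-\varepsilon)\in\Pi\mathcal N$, which proves (3). ∎

### D.4 Depth zero

*Proof (of Proposition 8).* The indices $\iota(j)$ are independent and uniform, which gives the formulas for $Z$.

We first verify that each row converges to its nearest teacher line, the selection rule found by Şimşek et al. (2025). Complete the $v_i$ to an orthonormal basis, and let $\rho_i$ be the coordinates of $\hat q_j$. Put $\phi_i=\arcsin(\rho_i)/\rho_i$ for $i\le k$, and $\phi_i=0$ for $i>k$. By Lemmas 10 and 11, after a change of time with derivative bounded above and below,
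$$
\rho_i'=\rho_i\Big(\phi_i-\sum_l\rho_l^2\phi_l\Big).
$$
Suppose $\iota(j)=1$. While $|\rho_1|$ is largest among the first $k$ coordinates, it is nondecreasing. The derivative of $\log|\rho_i/\rho_1|$ is at most $-(\rho_1^2-\rho_i^2)/6$ for $2\le i\le k$, and at most $-1$ for $i>k$. Thus $|\rho_1|$ remains largest and $\hat q_j\to\pm v_1$. By symmetry assume that all limiting signs are positive.

Since $\nabla D(v_i)=(k+\gamma)v_i$, the shape converges to the zero with rows $(k+\gamma)v_{\iota(j)}^\top/s$, where $s=(k+\gamma)\sqrt k+\eta$. At this zero $HY=0$, so the normalization has zero derivative. The Jacobian is block diagonal, with blocks $\nabla^2D(v_{\iota(j)})/(k+\gamma)-I$. Formula (6) gives
$$
\nabla^2D(v_i)=\sum_{l\le k,\ l\ne i}\big(I-v_iv_i^\top+v_lv_l^\top\big)\preceq kI .
$$
The zero is therefore Hurwitz.

It remains to check positivity of the reduced path. Let $L$ be the diagonal matrix of the multiplicities $|\iota^{-1}(i)|$. In gradient-flow time, (7) gives $\dot e=-L\Gamma e$ with $e(0)=\mathbf 1$. Because $\mathbf 1$ is an eigenvector of $\Gamma$,
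$$
\mathbf 1^\top e(t)=\mathbf 1^\top\exp\big(-t\,\Gamma^{1/2}L\Gamma^{1/2}\big)\mathbf 1>0 .
$$
Students with the same assignment have equal amplitudes. Thus $u_j=0$ implies $e_{\iota(j)}=1$ and $\dot u_j=\gamma+\mathbf 1^\top e>0$. All amplitudes are positive for $t>0$, and Lemma 7 gives $W\to\overline W$.

For each missed index, $e_i=1$ at all times. Hence $f(\overline W)=\frac12e^\top\Gamma e\ge\gamma Z/2$. ∎
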